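# Exact Testable Regions for Gaussian Two-sample Tests in Exponentially High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two Gaussian samples of equal size $n/2$ on $p$ variables, where $(\log p)/n\to\kappa\in(0,\infty)$ and the dependence between variables is unrestricted. We show that the minimax detection boundary for the squared maximum standardized difference of two covariance matrices is $2(1-e^{-4\kappa})$. We also find the boundaries for means, pairwise regression slopes and pairwise conditional variances. Suitably tuned, the maximum pairwise Bayes factors of Lee, You and Lin approach the boundaries for means and for conditional variances of bounded scale. With any non-critical tuning, they miss the first boundary when $\kappa<(\log 2)/4$. More generally, we attach to each fixed change in a pair of variables a divergence defined through one latent factor. It is the exact exponent of the size up to which the change is detectable in every rectangular array of pairs. The lower bound uses block factor models. The upper bound uses an inequality showing that one-factor models are asymptotically least favourable for the half moment of smooth pairwise statistics.

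Key words: detection boundary; factor model; Gaussian comparison; maximum pairwise Bayes factor; ultra-high dimension.

## 1 Introduction

We observe two independent samples
$$
X_1,\dots,X_{n_1}\overset{i.i.d.}{\sim}N_p(\mu_1,\Sigma_1),\qquad Y_1,\dots,Y_{n_2}\overset{i.i.d.}{\sim}N_p(\mu_2,\Sigma_2),
$$
and ask whether the populations differ in at least one variable or pair of variables. Let $n=n_1+n_2$. Theory for this problem usually treats $(\log p)/n$ as small, although it is about $0.27$ and $0.08$ in the two data sets analysed by Lee, You and Lin (2021).

For means, Cai, Liu and Xia (2014) established the rate $\{(\log p)/n\}^{1/2}$ in the maximum norm. Verzelen (2012) showed in sparse regression that, with unknown variances, such rates deteriorate exponentially in ultra-high dimension.

For covariance matrices, Cai, Liu and Xia (2013) obtained the same rate when $\log p=o(n^{1/5})$. Chang et al. (2017) relaxed their dependence conditions by a bootstrap. Chen, Guo and Qiu (2019) derived detection boundaries for many faint signals under mixing conditions and $\log p=o(n^{1/5})$; see Chen, Qiu and Zhang (2023) for one sample. The largest sample correlation is understood in exponential dimension for independent variables (Cai and Jiang, 2012), and when $\log p=o(n^{1/3})$ for equicorrelated ones (Fan and Jiang, 2019).

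Lee, You and Lin (2021), hereafter LYL, built two-sample tests from the maximum pairwise Bayes factor (mxPBF) of Lee, Lin and Dunson (2021). Their tests need almost no assumptions on dependence, and their testable regions are optimal up to constants. They require $\log p\le\epsilon_0n$ with $\epsilon_0$ small for means, and $\log p=o(n)$ for covariances.

We determine what remains testable beyond these growth conditions, for equal sample sizes and $(\log p)/n\to\kappa\in(0,\infty)$. There are three contributions.

First, we give exact boundaries for the four kinds of separation considered by LYL (Theorems 2.1 and 3.2) and compare the mxPBF with them (Theorems 2.1 and 3.4). Three of the upper bounds follow from Bonferroni's inequality. The one for the standardized covariance difference requires a new argument.

Second, we identify a divergence that governs the detection of any fixed change in a pair of variables (Theorem 3.1). It is exact in the worst case over the shape of the rectangular array of pairs searched, and it can be strictly larger than the exponent of the pair's likelihood ratio (Example 3.3).

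Third, we prove a comparison inequality that reduces arbitrary Gaussian dependence to a single factor, for statistics with suitably bounded derivatives (Theorem 3.5). To our knowledge, no exact boundary for covariance testing in exponential dimension under unrestricted dependence was previously available.

Sections 2 and 3 treat means and covariance matrices, and Section 4 discusses what is left open. Proofs are in the supplementary material.

## 2 Two-sample mean test

### 2.1 Notation

We write $A\cdot B=\sum_{b,c}A_{bc}B_{bc}$, and $\preceq$ denotes the positive semidefinite order. Throughout, $n_1=n_2=n/2\to\infty$. Our growth condition is

**(E)** $(\log p)/n\to\kappa\in(0,\infty)$.

The null hypothesis always allows every positive definite common covariance matrix. For a class $H_1$ of alternatives, let
$$
R_n(H_1)=\inf_\phi\Big\{\sup_{H_0}\mathbb E\phi+\sup_{H_1}\mathbb E(1-\phi)\Big\},
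$$
with the infimum over all tests. The class is *testable* if $R_n\to0$ and *untestable* if $R_n\to1$. A separation measure has *boundary* $\delta^*$ if the class on which it is at least $\delta$ is testable for every fixed $\delta>\delta^*$ and untestable for every fixed $0<\delta<\delta^*$. Since $R_n$ is monotone in each sample size, our results on $R_n$ also hold when $n_1/n\to1/2$.

### 2.2 Exact testable region

Assume $\Sigma_1=\Sigma_2=(\sigma_{ij})$ and consider $H_0:\mu_1=\mu_2$. Put
$$
\delta_\mu=\max_j(\mu_{1j}-\mu_{2j})^2/\sigma_{jj}.
$$
The mxPBF of LYL is $B^\mu_{\max}=\max_jB_j$, where
$$
\log B_j=\frac12\log\frac{\gamma}{1+\gamma}+\frac n2\log\Big\{1+\frac{(\bar X_j-\bar Y_j)^2}{4\hat\sigma_{jj}}\Big\},\qquad \gamma=(n\vee p)^{-\alpha},\tag{1}
$$
and $\hat\sigma_{jj}$ is the maximum likelihood estimate of the within-group variance.

**Theorem 2.1.** *Under (E), the boundary of $\delta_\mu$ is $4(e^{2\kappa}-1)$. If $\alpha>2$, then $B^\mu_{\max}\to0$ in probability under $H_0$, and $B^\mu_{\max}\to\infty$ in probability when $\delta_\mu\ge\delta$ for a fixed $\delta>4(e^{\alpha\kappa}-1)$.*

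Thus the mxPBF approaches the boundary as $\alpha\downarrow2$, however large $\kappa$ is. This result is elementary and serves as a benchmark.

## 3 Two-sample covariance test

Now assume $\mu_1=\mu_2=0$, write $\Sigma_k=(\sigma_{k,ij})$, and consider $H_0:\Sigma_1=\Sigma_2$.

### 3.1 A factor-adjusted divergence

Let $T=(T_1,T_2)$ be two positive definite covariance matrices for the same random vector, and let $\bar T=(T_1+T_2)/2$. Superscripts denote submatrices. For a subvector $A$, define
$$
D_T(A)=\tfrac12\log\det\bar T^A-\tfrac14\log\det T_1^A-\tfrac14\log\det T_2^A\ \ge0.
$$
This is the limit of $n^{-1}$ times the two-sample log likelihood ratio statistic based on $A$.

A *change* is a pair $S=(S_1,S_2)$ of positive definite covariance matrices for two variables $(U,V)$. An *extension* of $S$ is a positive definite pair $T$ for three variables $(Z,U,V)$ with $T_k^{UV}=S_k$. Let $\varrho_k$ be the partial correlation of $U$ and $V$ given $Z$ under $T_k$. Define
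$$
c(T)=D_T(Z,U)+D_T(Z,V)-\frac14\sum_{k=1}^2\log(1-\varrho_k^2),\qquad \mathcal C(S)=\inf_Tc(T),
$$
with the infimum over extensions. The auxiliary variable plays a role like that in Gray and Wyner (1974). Lemma B.1 shows that $\mathcal C(S)\ge D_S(U,V)$.

For index sets $\mathcal I,\mathcal J\subset\{1,\dots,p\}$ and a fixed set $\mathcal A$ of changes, let $H_1(\mathcal A)$ contain all $(\Sigma_1,\Sigma_2)$ whose $2\times2$ submatrices at some $(i,j)\in\mathcal I\times\mathcal J$, $i\ne j$, form a change in $\mathcal A$. The other entries are unrestricted.

**Theorem 3.1.** *Suppose $n^{-1}\log|\mathcal I|\to\kappa_1$ and $n^{-1}\log|\mathcal J|\to\kappa_2$, with $\kappa_1,\kappa_2\in(0,\infty)$.*

*(a) If the correlations of the changes in $\mathcal A$ are bounded away from $\pm1$ and $\inf_{S\in\mathcal A}\mathcal C(S)>\kappa_1+\kappa_2$, then $H_1(\mathcal A)$ is testable.*

*(b) If some $S\in\mathcal A$ has an extension with*
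$$
c(T)<\kappa_1+\kappa_2,\qquad D_T(Z,U)<\kappa_1,\qquad D_T(Z,V)<\kappa_2,\tag{2}
$$
*then $H_1(\mathcal A)$ is untestable.*

The theorem characterizes $\mathcal C(S)$ for every change. If $0<\lambda<\mathcal C(S)$, then $S$ is detectable whenever $\kappa_1+\kappa_2=\lambda$. If $\lambda>\mathcal C(S)$, it is undetectable for some such $\kappa_1,\kappa_2$, because $c(T)\ge D_T(Z,U)+D_T(Z,V)$.

When all pairs are searched under (E), we have $\kappa_1=\kappa_2=\kappa$. For an extension that is symmetric in $U$ and $V$, condition (2) then reduces to $c(T)<2\kappa$.

### 3.2 Exact testable regions

LYL describe a pair by its slope $a_{k,ij}=\sigma_{k,ij}/\sigma_{k,jj}$ and conditional variance $\tau_{k,ij}=\sigma_{k,ii}-\sigma_{k,ij}^2/\sigma_{k,jj}$. Their condition (A3), the first inequality of their (A3$^\star$), and their class $\widetilde H_1$ correspond to
$$
\delta_\tau=\max_{i\ne j}\Big(\frac{\tau_{1,ij}-\tau_{2,ij}}{\tau_{1,ij}+\tau_{2,ij}}\Big)^2,\qquad
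\delta_a=\max_{i\ne j}\frac{(a_{1,ij}-a_{2,ij})^2}{\tau_{1,ij}/\sigma_{1,jj}+\tau_{2,ij}/\sigma_{2,jj}},
$$
$$
\delta_\sigma=\max_{i\le j}\frac{(\sigma_{1,ij}-\sigma_{2,ij})^2}{\sigma_{1,ii}\sigma_{1,jj}+\sigma_{2,ii}\sigma_{2,jj}}.
$$

**Theorem 3.2.** *Under (E), these measures have boundaries*
$$
\delta_\tau^*=1-e^{-8\kappa},\qquad \delta_a^*=2(e^{4\kappa}-1),\qquad \delta_\sigma^*=2(1-e^{-4\kappa}).
$$
*If $\delta_\sigma^*<\delta'<\delta$, the test that rejects when the sample version $\hat\delta_\sigma$ exceeds $\delta'$ has vanishing errors, uniformly over $H_0$ and $\{\delta_\sigma\ge\delta\}$.*

A fixed standardized separation $\delta\in(0,2)$ can therefore be detected up to dimension $p=(1-\delta/2)^{-n/4+o(n)}$ and no further. The upper bounds impose no conditions on variances or correlations. The lower bound for $\delta_\sigma$ changes a single correlation, so it also holds for rare signals.

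**Example 3.3.** Fix $t\in(0,1)$ and $r\in[0,1)$, and put $m(t)=(1-r)(1+t)/(1+rt)$. In the first population let $Z\sim N(0,1+rt)$ and
$$
\frac{U+V}{\sqrt2}=\sqrt{2r}\,\frac{1+t}{1+rt}\,Z+\sqrt{m(t)}\,\xi,\qquad \frac{U-V}{\sqrt2}=\sqrt{m(-t)}\,\xi',
$$
where $\xi,\xi'$ are standard normal and $Z,\xi,\xi'$ are independent. In the second population replace $t$ by $-t$.

Under $\bar T$, all three variables have unit variance and $\mathrm{Cov}(Z,U)=\mathrm{Cov}(Z,V)=\sqrt r$. The two values of $\mathrm{Cov}(U,V)$ differ by $2t$, and $\det T_k=(1\pm rt)m(t)m(-t)$. Lemma B.1(i) and (iv) give
$$
\mathcal C(S)=c(T)=-\tfrac12\log(1-t^2).
$$
By Theorem 3.1, the critical value of $\kappa$ for this change among all pairs is $-\frac14\log(1-t^2)$, for every $r$.

For $r=1/2$ and $t\to0$, expansion gives
$$
\mathcal C(S)\sim\tfrac12t^2,\qquad D_S(U,V)\sim\tfrac{29}{72}t^2,\qquad 2D_S(U)=2D_S(V)\sim\tfrac9{32}t^2.
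$$
So for an interval of $\kappa$ the change is detectable, although $D_S(U,V)$ is below its Bonferroni threshold $2\kappa$, and $D_S(U)$ and $D_S(V)$ are below theirs, $\kappa$.

### 3.3 Bayes factor consistency

Let $B^\Sigma_{\max}$ be the covariance mxPBF of LYL, with $\gamma=(n\vee p)^{-\alpha}$ and fixed inverse-gamma hyperparameters common to all pairs. Its formula is recalled in Section A.4.

**Theorem 3.4.** *Assume (E), and suppose that all $\tau_{k,ij}$ stay in a compact subset of $(0,\infty)$. The following limits hold in probability.*

*(a) If $\alpha<4$, then $B^\Sigma_{\max}\to\infty$ under the null $\Sigma_1=\Sigma_2=I_p$.*

*(b) If $\alpha>4$, then $B^\Sigma_{\max}\to0$ under $H_0$, and $B^\Sigma_{\max}\to\infty$ when $\delta_\tau\ge\delta$ for a fixed $\delta>1-e^{-2\alpha\kappa}$.*

*(c) For every $\alpha>4$ and $\delta<1$, there are fixed $v,\varepsilon>0$ such that $\Sigma_1=1_p1_p^T+\varepsilon I_p$ and $\Sigma_2=v1_p1_p^T+\varepsilon I_p$ satisfy $\delta_\sigma\ge\delta$, yet $B^\Sigma_{\max}\to0$.*

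Under (E), the critical tuning is thus $\alpha=4$. For comparison, LYL assume $\alpha>12$ in their theory and use $2.01$ in practice. As $\alpha\downarrow4$ the mxPBF approaches $\delta_\tau^*$. It misses $\delta_\sigma^*$ whenever $\delta_\sigma^*<1$, that is, when $\kappa<(\log2)/4$.

### 3.4 A comparison inequality

Let $Z,\xi,\xi'$ be independent $N_n(0,I_n)$ vectors. For $F:\mathbb R^n\times\mathbb R^n\to\mathbb R$, define
$$
\Psi(F)=\sup_{a,b\in(-1,1)}\mathbb E\Big[\Big\{\mathbb E\Big(e^{F(aZ+\sqrt{1-a^2}\,\xi,\ bZ+\sqrt{1-b^2}\,\xi')}\,\Big|\,Z\Big)\Big\}^{1/2}\Big].
$$

**Theorem 3.5.** *For each $M>0$ there is a sequence $\epsilon_n\to0$, depending only on $M$, with the following property. Let $F$ be smooth and compactly supported, with $|F|\le Mn$, $\|\nabla F\|_2^2\le Mn$ and $\|\nabla^2F\|_{\rm op}\le M$. Let $W_1,\dots,W_p$ be the columns of a matrix with $n$ independent $N_p(0,\Sigma)$ rows, for any $p$ and any correlation matrix $\Sigma$. Then, for all nonempty $\mathcal I,\mathcal J\subset\{1,\dots,p\}$,*
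$$
\mathbb E\Big[\Big\{\frac1{|\mathcal I||\mathcal J|}\sum_{i\in\mathcal I,\,j\in\mathcal J}e^{F(W_i,W_j)}\Big\}^{1/2}\Big]\le e^{n\epsilon_n}\Psi(F).
$$

The value $\Psi(F)$ is approached by two growing groups of variables with loadings $a$ and $b$ on a common factor. The inequality is therefore sharp up to $e^{n\epsilon_n}$.

The proof borrows from spin glass theory. It uses an interpolation in the manner of Guerra (2003) and identities of the type found by Ghirlanda and Guerra (1998). Obtaining these identities at the maximizer of a penalized free energy is an idea of Mourrat (2021, 2023), and the symmetry of overlap matrices is due to Panchenko (2018). Here the energy is a general nonlinear function of the data, and a direct moment calculation replaces ultrametricity and synchronization. No spin glass theorem is assumed.

## 4 Discussion

The growth conditions of LYL can be relaxed to any exponential rate, provided the separation exceeds the boundaries of Theorems 2.1 and 3.2. No procedure, Bayesian or otherwise, improves on those boundaries.

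Our results are first-order and concern balanced Gaussian samples. They do not cover separations exactly on a boundary, or the tuning $\alpha=4$. For a prescribed $(\kappa_1,\kappa_2)$, Theorem 3.1 leaves a change undecided if the extensions with $c(T)<\kappa_1+\kappa_2$ all violate one of the other inequalities in (2). This gap does not affect Theorem 3.2 or Example 3.3.

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 2.1

**Lemma A.1.** *Consider two independent samples of size $m$ from Gaussian regression models with $r\le2$ responses and $q\le1$ fixed nonzero regressors. Let $\ell$ be a log likelihood ratio statistic between two submodels, with the null model containing the truth. For $\theta\in(0,1)$ and all large $m$, $\mathbb Ee^{\theta\ell}\le C_\theta$, uniformly in the regressors and parameters.*

*Proof.* We have $\ell\le\ell_1+\ell_2$, where the independent terms $\ell_k$ compare the unrestricted maximum in sample $k$ with the true likelihood. In distribution,
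$$
2\ell_k=\chi^2_{qr}+\operatorname{tr}W-m\log\det(W/m)-mr,
$$
where $W$ is an independent standard Wishart matrix with $m-q$ degrees of freedom. By Bartlett's decomposition, this is a sum of independent terms: a chi-square of fixed degree, and $r$ terms $\zeta-m\log(\zeta/m)-m$ with $\zeta\sim\chi^2_{m-b}$, $b\le2$. The moment generating function of such a term at $\theta/2$ is
$$
\Big(\frac m{2e}\Big)^{\theta m/2}(1-\theta)^{-\{(1-\theta)m-b\}/2}\,\frac{\Gamma(\{(1-\theta)m-b\}/2)}{\Gamma((m-b)/2)},
$$
which tends to $(1-\theta)^{-1/2}$ by Stirling's formula. ∎

*Proof of Theorem 2.1.* The first term in (1) is $-n\alpha\kappa/2+o(n)$, and the second is a log likelihood ratio statistic. Under $H_0$, Lemma A.1 and a union bound show that the maximum of the second term is at most $n(\kappa+\eta)$ with probability tending to one, for each $\eta>0$. If $\delta_\mu\ge\delta$, that maximum is at least $\frac n2\{\log(1+\delta/4)-o_p(1)\}$. Both statements are uniform. They prove the claims about $B^\mu_{\max}$, and testability follows by taking $\alpha$ close to $2$.

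For the lower bound, suppose $\frac12\log(1+\delta/4)<c<\kappa$. Take the null $N_p(0,(1+\delta/4)I_p)$. In alternative $j$, give coordinate $j$ variance $1$ and means $\pm\sqrt\delta/2$ in the two samples. Under this alternative its likelihood ratio satisfies $n^{-1}\log L_j\to\frac12\log(1+\delta/4)$ in probability.

Hence $\tilde L_j=L_j1\{L_j\le e^{nc}\}$ has null mean tending to one, and the null variance of $p^{-1}\sum_j\tilde L_j$ is at most $e^{nc}/p\to0$. Thus $p^{-1}\sum_jL_j\to1$ in $L^1$. The mixture of alternatives approaches the null in total variation, so $R_n\to1$. ∎

### A.2 Proof of Theorem 3.1

Let $\hat S_{ij}$ be the pair of uncentred $2\times2$ sample covariance matrices of variables $i,j$. We allow $i=j$.

**Lemma A.2.** *Let $g$ be continuous on pairs of positive semidefinite $2\times2$ matrices with positive diagonals. Suppose that $g$ is invariant when either variable is rescaled by the same factor in both populations, and that $g\le\mathcal C$ on positive definite pairs. Then, in the setting of Theorem 3.1, for every $\eta>0$,*
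$$
\sup_{H_0}\mathbb P\Big\{\max_{(i,j)\in\mathcal I\times\mathcal J}g(\hat S_{ij})\ge\kappa_1+\kappa_2+\eta\Big\}\to0.
$$

*Proof.* By invariance, assume unit variances. For a large constant $A$, chi-square tail bounds show that all sample variances indexed by $\mathcal I\cup\mathcal J$ lie in $[1/A,A]$ with probability tending to one. Let $\mathcal K\subset\mathbb R^6$ be the compact set of semidefinite pairs with diagonals in this interval and $g\ge\kappa_1+\kappa_2+\eta$.

Choose $\kappa_1+\kappa_2<c_1<c_2<\kappa_1+\kappa_2+\eta$. There is a smooth compactly supported $\psi:\mathbb R^6\to[0,c_1]$ that equals $c_1$ on $\mathcal K$, and whose support contains a semidefinite pair only if its diagonals are positive and $g>c_2$.

For $x,y\in\mathbb R^n$, let $\hat S(x,y)$ be the sample covariance matrices of their two halves, and set $F=n\psi(\hat S)$. On the support of $F$, the entries of $\hat S$ have gradients of norm $O(n^{-1/2})$ and Hessians of norm $O(n^{-1})$. So Theorem 3.5 applies with a fixed $M$.

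To bound $\Psi(F)$, fix $a,b\in(-1,1)$. Let $\hat T$ be the sample covariance matrices of the factor and the two variables, an extension of $\hat S$ almost surely. With $\theta=c_1/c_2<1$,
$$
F\le\theta n\,\mathcal C(\hat S)\le\theta n\,c(\hat T)=\theta(2\ell_Z+\ell'),
$$
where $\ell_Z=nD_{\hat T}(Z)$ is the two-sample log likelihood ratio statistic for $Z$. By Lemma B.1(i), $\ell'$ is a log likelihood ratio statistic for the regression of $(U,V)$ on $Z$. Its null model has common parameters in the two samples and uncorrelated errors, and so contains the truth. Applying Lemma A.1 conditionally on $Z$, and then to $Z$, gives
$$
\Psi(F)\le C_\theta^{1/2}\,\mathbb Ee^{\theta\ell_Z}\le C_\theta^{3/2}.
$$
If some $\hat S_{ij}\in\mathcal K$, the average in Theorem 3.5 is at least $\exp[n\{c_1-\kappa_1-\kappa_2+o(1)\}]$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 3.1(a).* Suppose the squared correlations in $\mathcal A$ are at most $1-c_0$. Let $g$ be $\mathcal C$ times a continuous cutoff with values in $[0,1]$, depending only on the larger squared correlation. Take the cutoff equal to one below $1-c_0/2$, and set $g=0$ above $1-c_0/4$. By Lemma B.1(iii), $g$ satisfies the assumptions of Lemma A.2.

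Reject if $\max g(\hat S_{ij})\ge\kappa_1+\kappa_2+\eta$, with $\eta$ small. Lemma A.2 controls the size. At the changed pair, for each $\varepsilon>0$, the event $e^{-\varepsilon}S_k\preceq\hat S_k\preceq e^\varepsilon S_k$, $k=1,2$, has probability tending to one, and this probability does not depend on $S$. For small $\varepsilon$ it implies $g(\hat S)\ge\mathcal C(S)-4\varepsilon$. The power thus tends to one uniformly. ∎

*Proof of Theorem 3.1(b).* We use a truncated second moment, as in Butucea and Ingster (2013). Let $T_0$ be the Gaussian law under which $(Z,U)$ and $(Z,V)$ have covariances $\bar T^{ZU}$ and $\bar T^{ZV}$, and $U,V$ are independent given $Z$.

Since $D_T(Z)\le D_T(Z,U)\wedge D_T(Z,V)$, condition (2) lets us choose $\kappa_0$ with
$$
D_T(Z)<\kappa_0<\kappa_1\wedge\kappa_2,\qquad c(T)-D_T(Z)<\kappa_1+\kappa_2-\kappa_0.\tag{3}
$$
After splitting their intersection in half, we may assume that $\mathcal I$ and $\mathcal J$ are disjoint. Put $M_0=\lfloor e^{n\kappa_0}\rfloor$, $M_1=\lfloor|\mathcal I|/M_0\rfloor$ and $M_2=\lfloor|\mathcal J|/M_0\rfloor$.

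The null has $M_0$ independent blocks. Block $l$ contains a latent $Z_l$, $M_1$ variables $U_{li}$ placed in $\mathcal I$, and $M_2$ variables $V_{lj}$ placed in $\mathcal J$. They are independent given $Z_l$, and each triple $(Z_l,U_{li},V_{lj})$ has law $T_0$. Unused coordinates are independent standard normals.

In alternative $(l,i,j)$, this triple has covariance $T_k$ in population $k$. All other variables keep their conditional law given the factors. The observed variables are then Gaussian, and the alternative belongs to $H_1(\mathcal A)$. We reveal the factors, which can only reduce the risk.

Let $L$ be the likelihood ratio of one alternative. For $A\in\{Z,ZU,ZV,ZUV\}$, let $L^A$ be the likelihood ratio of the corresponding variables of its triple. Under that alternative, $n^{-1}\log L^A\to d_A$ in probability. By Lemma B.1(i), these limits and the numbers $N_A$ of distinct copies of $A$ are:

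| $A$ | $Z$ | $ZU$ | $ZV$ | $ZUV$ |
|---|---|---|---|---|
| $d_A$ | $D_T(Z)$ | $D_T(Z,U)$ | $D_T(Z,V)$ | $c(T)-D_T(Z)$ |
| $N_A$ | $M_0$ | $M_0M_1$ | $M_0M_2$ | $M_0M_1M_2$ |

By (2) and (3), there is $\eta>0$ with $e^{n(d_A+\eta)}/N_A\to0$ in all four cases. Let $\tilde L$ be $L$ times the indicator that $L^A\le e^{n(d_A+\eta)}$ for all $A$. Then $\mathbb E_0\tilde L\to1$.

Under the null, triples in different blocks are independent. Two triples sharing exactly $A$ are independent given the data on $A$, and $\mathbb E_0(L\mid A)=L^A$. For such triples,
$$
\mathbb E_0(\tilde L\tilde L')\le\mathbb E_0\big[(L^A)^21\{L^A\le e^{n(d_A+\eta)}\}\big]\le e^{n(d_A+\eta)}.
$$
They form a fraction at most $1/N_A$ of all pairs of triples, so the variance of the average of $\tilde L$ tends to zero. The average of $L$ therefore tends to one in $L^1$, and the mixture approaches the null in total variation. ∎

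### A.3 Proof of Theorem 3.2

**Upper bounds for $\delta_\tau$ and $\delta_a$.** For one pair, let $v_k,a_k,\tau_k$ be the regressor variance, slope and conditional variance. Then $\det S_k=v_k\tau_k$ and $\det\bar S=\bar v\bar\tau+v_1v_2(a_1-a_2)^2/4$, where bars denote averages over $k$. With $\delta_\tau,\delta_a$ evaluated at this pair, the arithmetic-geometric mean inequality gives
$$
e^{2D_S(U,V)}=\frac{\bar v\bar\tau+\delta_a(\tau_1v_2+\tau_2v_1)/4}{(v_1v_2\tau_1\tau_2)^{1/2}}\ge(1-\delta_\tau)^{-1/2}+\frac{\delta_a}2.
$$
Above either boundary, some pair thus has $D_S(U,V)\ge2\kappa+2\eta$ for a fixed $\eta>0$. Reject when the sample value of $D$ exceeds $2\kappa+\eta$ for some pair. Lemma A.1 and a union bound control the size, and Lemma B.1(iii) gives uniform power.

**Upper bound for $\delta_\sigma$.** Let $d(S)$ be as in Lemma B.1(iv). Apply Lemma A.2 with $\mathcal I=\mathcal J=\{1,\dots,p\}$ and
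$$
g=\min\{-\tfrac12\log(1-d/2),\ 2\kappa+1\}.
$$
It gives $\sup_{H_0}\mathbb P(\hat\delta_\sigma>\delta')\to0$. At any given entry, $\hat\sigma_{k,ij}-\sigma_{k,ij}=(\sigma_{k,ii}\sigma_{k,jj})^{1/2}O_p(n^{-1/2})$, uniformly in the parameters. Applying this at a maximizing entry and its two variances yields $\hat\delta_\sigma\ge\delta_\sigma-o_p(1)$ uniformly.

**Lower bounds.** Take $r=0$ in Example 3.3. The pair has unit variances and correlations $\pm t$, so it contributes $2t^2$ to $\delta_\sigma$ and $2t^2/(1-t^2)$ to $\delta_a$. Theorem 3.1(b) applies whenever $t^2<1-e^{-4\kappa}$, which proves both lower bounds.

For $\delta_\tau$, let $U=Z+\varepsilon\xi$ and $V=Z+\varepsilon\xi'$. Take $Z$, $(\xi+\xi')/\sqrt2$ and $(\xi-\xi')/\sqrt2$ independent, with variances $1$, $1$ and $1\pm h$ in the two populations. This extension is symmetric, and $c(T)=-\frac14\log(1-h^2)$. Also $\tau_k=2\varepsilon^2(1\pm h)+O(\varepsilon^4)$. Given $\delta<1-e^{-8\kappa}$, choose $\delta<h^2<1-e^{-8\kappa}$, then fix $\varepsilon$ small and apply Theorem 3.1(b). ∎

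### A.4 Proof of Theorem 3.4

Let $\hat\tau_{k,ij}$ and $\hat\tau_{ij}$ be the mean squared residuals from regressing variable $i$ on variable $j$, in sample $k$ and in the pooled sample. Then $B^\Sigma_{\max}=\max_{i\ne j}B_{ij}$, where, up to an additive constant,
$$
\begin{aligned}
\log B_{ij}={}&\tfrac12\log\tfrac\gamma{1+\gamma}+2\log\Gamma(\tfrac n4+a_0)-\log\Gamma(\tfrac n2+a_0)\\
&-(\tfrac n4+a_0)\sum_k\log(b_{0k}+\tfrac n4\hat\tau_{k,ij})+(\tfrac n2+a_0)\log(b_0+\tfrac n2\hat\tau_{ij}).
\end{aligned}
$$
By chi-square tail bounds, all $\hat\tau_{k,ij}$ lie in a fixed compact subset of $(0,\infty)$ with probability tending to one. Also $\hat\tau_{ij}\ge(\hat\tau_{1,ij}+\hat\tau_{2,ij})/2$. Stirling's formula gives, uniformly over pairs,
$$
\log B_{ij}=(n+2a_0)\hat D_{ij}-n\alpha\kappa/2+o_p(n),\qquad \hat D_{ij}=\tfrac12\log\hat\tau_{ij}-\tfrac14\sum_k\log\hat\tau_{k,ij}.\tag{4}
$$
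Here $n\hat D_{ij}$ is the log likelihood ratio statistic for equality of the two conditional laws.

(a) Choose $t$ with $\alpha\kappa/2<-\frac12\log(1-t^2)<2\kappa$. Apply the construction of Section A.2 to Example 3.3 with $r=0$; its null is $I_p$. By (4), $B^\Sigma_{\max}\to\infty$ under the mixture of alternatives. This mixture approaches the null in total variation, so the same limit holds under the null.

(b) The null statement follows from (4), Lemma A.1 and a union bound. Under the alternative, some pair has $\hat D_{ij}\ge-\frac14\log(1-\delta)-o_p(1)$, and this constant exceeds $\alpha\kappa/2$.

(c) Fix $v$ so large that $\delta_\sigma\ge\delta$ for all $\varepsilon\le1$. As $\varepsilon\to0$, we have $a_{1,ij}-a_{2,ij}=O(\varepsilon)$ and $\tau_{k,ij}=2\varepsilon+O(\varepsilon^2)$.

Let $P$ be the law of the data on one pair. Let $P'$ replace the second population's conditional law of variable $i$ given $j$ by that of the first. After whitening under $P'$, the covariance of one observation under $P$ tends to $I_2$ as $\varepsilon\to0$. Hölder's inequality and Lemma A.1 therefore give, for fixed $\theta\in(0,1)$ and small $\varepsilon$,
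$$
P(\hat D_{ij}>c)\le P'(\hat D_{ij}>c)^\theta\,\|dP/dP'\|_{L^{1/(1-\theta)}(P')}\le C_\theta^\theta\,e^{-n\theta^2c+n\rho(\varepsilon)},
$$
where $\rho(\varepsilon)\to0$. Choose $2\kappa<c<\alpha\kappa/2$, then $\theta$ with $\theta^2c>2\kappa$, and then $\varepsilon$ small. A union bound and (4) give the claim. ∎

### A.5 Proof of Theorem 3.5

Fix $\eta\in(0,1)$. Constants in $O(\cdot)$ depend only on $M$, and $n$ is large in terms of $M$ and $\eta$ only. Write $\sigma_{ij}=u_i^Tu_j$ for unit vectors $u_i\in\mathbb R^p$, and $W_i=Gu_i$ for a standard Gaussian matrix $G$.

Split $\mathcal I\times\mathcal J$ into at most $\lceil1/\eta\rceil$ classes, on each of which $|\sigma_{ij}-\rho|\le\eta$ for some $\rho\in[-1,1]$. Since the square root is subadditive, it suffices to prove for each nonempty class $\mathcal P$ that
$$
f_0:=\frac1n\log\mathbb E\Big[\Big\{\frac1{|\mathcal I||\mathcal J|}\sum_{(i,j)\in\mathcal P}e^{F(W_i,W_j)}\Big\}^{1/2}\Big]\le\frac1n\log\Psi(F)+O(\sqrt\eta).\tag{5}
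$$
We may assume $f_0\ge-M/2$, because $\Psi(F)\ge e^{-Mn/2}$.

**Step 1: Interpolation.** Let $R$ be the $2\times2$ correlation matrix with off-diagonal entry $\rho$. Let $\mathcal D$ be the compact set of $(s,\Delta)$ such that $s\in[0,1]$, $\Delta\succeq0$ is diagonal, and
$$
\Lambda:=(1-s)R-\Delta\succeq0.
$$
Let $h$ and $\xi$ be $n\times2$ matrices with independent $N_2(0,\Lambda)$ and $N_2(0,\Delta)$ rows, and let $g_1,g_2\sim N_p(0,I_p)$. All these and $G$ are independent. For $\omega=(i,j,\xi)$ and $a,b\in\{1,2\}$, put
$$
x_1=u_i,\quad x_2=u_j,\quad w(\omega)=\sqrt s\,(Gx_1,Gx_2)+h+\xi,\quad H_{ab}(\omega)=g_a^Tx_b/\sqrt n.
$$
For $\Theta\in\mathbb R^{2\times2}$, define
$$
\mathcal Z=\frac1{|\mathcal I||\mathcal J|}\sum_{(i,j)\in\mathcal P}\mathbb E_\xi\exp\Big\{F(w(\omega))+n\sum_{a,b}\Theta_{ab}H_{ab}(\omega)\Big\},\qquad f(s,\Delta,\Theta)=\frac1n\log\mathbb E\mathcal Z^{1/2}.
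$$
The function $f$ depends on $\Theta$ only through $\Omega=\Theta^T\Theta$. It is even and convex in $\Theta$, so $f(1,0,\Theta)\ge f(1,0,0)=f_0$.

The term involving $\Theta$ is a function of $i$ plus a function of $j$. Enlarging $\mathcal P$ to $\mathcal I\times\mathcal J$ and applying Cauchy–Schwarz to the two resulting averages gives
$$
f\le\frac M2+\frac{\operatorname{tr}\Omega}4,\qquad f(0,\Delta,\Theta)\le\frac1n\log\mathbb E_h\big[\{\mathbb E_\xi e^{F(h+\xi)}\}^{1/2}\big]+\frac{\operatorname{tr}\Omega}4.
$$
Any semidefinite $2\times2$ matrix $\Lambda$ is the sum of a semidefinite matrix of rank at most one and a nonnegative diagonal matrix. By Jensen's inequality, moving the diagonal part from $h$ to $\xi$ can only increase the last expectation. The result is a one-factor model with loadings in $[-1,1]$. By continuity in the loadings,
$$
f(0,\Delta,\Theta)\le n^{-1}\log\Psi(F)+\operatorname{tr}\Omega/4.\tag{6}
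$$

**Step 2: A penalized maximum.** Let $A_0$ be a constant depending only on $M$, chosen in Step 5. Over $\mathcal D$ and invertible $\Theta$, maximize
$$
\Phi=f-\frac{\operatorname{tr}\Omega}4-\eta(\operatorname{tr}\Omega-\log\det\Omega)-A_0\sqrt\eta\,s.
$$
We have
$$
\Phi(1,0,\sqrt\eta I_2)\ge f_0-O(\sqrt\eta),\qquad \Phi\le M/2-\eta(\operatorname{tr}\Omega-\log\det\Omega).
$$
So the maximum is attained, and at a maximizer $\|\Theta\|$ and $\|\Theta^{-1}\|$ are bounded in terms of $M$ and $\eta$. If the maximizer has $s=0$, then (6) implies (5). We suppose that $s>0$ and derive a contradiction.

Work at this maximizer. Let $\langle\cdot\rangle$ average over independent copies $\omega^1,\omega^2,\dots$ from the probability measure whose normalizing constant is $\mathcal Z$, and put
$$
\mathbf E\varphi=\mathbb E\{\mathcal Z^{1/2}\langle\varphi\rangle\}/\mathbb E\mathcal Z^{1/2}.
$$
Let $y_b=n^{-1/2}\nabla_bF(w(\omega))\in\mathbb R^n$, where $\nabla_b$ is the gradient in the $b$th argument. Define the $2\times2$ matrices
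$$
Q^{ll'}_{bc}=x_b(\omega^l)^Tx_c(\omega^{l'}),\qquad P^{ll'}_{bc}=y_b(\omega^l)^Ty_c(\omega^{l'}),
$$
and $\bar Q=\mathbf EQ^{12}$, $\bar P=\mathbf EP^{12}$, $\bar R=\mathbf EQ^{11}$. The matrices $\bar Q$ and $\bar P$ are averages of Gram matrices, so they are symmetric and positive semidefinite. Moreover $\bar Q_{bb}\le1$ and $\operatorname{tr}\bar P\le M$.

We use the Gaussian interpolation formula. If the covariance $C$ of a centred Gaussian vector moves along a segment of semidefinite matrices, then $\mathbb E\varphi$ has derivative $\frac12\dot C\cdot\mathbb E\nabla^2\varphi$, one-sided at the endpoints. All integrands below and their derivatives have at most exponential growth.

**Step 3: The first-order condition yields a common factor.** The interpolation formula gives $\nabla_\Omega f=\bar R/4-\bar Q/8$. Stationarity in $\Omega$ therefore implies
$$
\bar R/4-\bar Q/8-I_2/4=\eta(I_2-\Omega^{-1})\preceq\eta I_2.
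$$
Put $\zeta=10\eta$ and $N=\bar Q+\zeta I_2$. Since $\|\bar R-R\|_{\rm op}\le\eta$, we have $N\succ0$ and $N\succeq2(R-I_2)$. With $\nu=(N_{11}N_{22})^{1/2}$, these imply
$$
|\rho|+|N_{12}-\rho|=\max\{|N_{12}|,\,|N_{12}-2\rho|\}\le\nu.
$$
Hence the symmetric matrix $K'$ with $K'_{12}=\rho$ and $K'_{bb}=|\rho|N_{bb}/\nu$ satisfies $0\preceq K'\preceq N$.

Define $K$ by $K_{12}=K_{21}=\rho$ and $K_{bb}=\min(1,K'_{bb}+\zeta)$. Since $K'_{11}K'_{22}=\rho^2$ and $K'_{bb}\le1+\zeta$, each $K'_{bb}\ge\rho^2-\zeta$, and so each $K_{bb}\ge\rho^2$. It follows that $K_{11}K_{22}\ge\rho^2$, whether or not a diagonal entry equals one. Thus
$$
0\preceq K\preceq\bar Q+2\zeta I_2,\qquad R-K\text{ is diagonal and nonnegative}.\tag{7}
$$

**Step 4: The second-order condition yields a correlation inequality.** We claim that
$$
\mathbf E(Q^{12}\cdot P^{12})\ge\bar Q\cdot\bar P-O(\sqrt\eta).\tag{8}
$$
Direct differentiation gives
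$$
\frac{\partial^2f}{\partial\Theta_{ab}^2}=\frac n2\mathbf E(H_{ab}-\langle H_{ab}\rangle)^2+\frac n4\mathbf E(\langle H_{ab}\rangle-\mathbf EH_{ab})^2.
$$
At the maximizer, the left side is at most the second derivative of the penalty. Therefore
$$
\mathbf E(H_{ab}-\mathbf EH_{ab})^2\le C(M,\eta)/n.\tag{9}
$$

Let $\varphi=O(1)$ depend on $\omega^1,\dots,\omega^k,G,h$, but not on $g_1,g_2$. Gaussian integration by parts in $g_a$ gives
$$
\mathbf E\{\varphi H_{ab}(\omega^1)\}=\sum_c\Theta_{ac}\,\mathbf E\Big[\varphi\Big\{\sum_{l=1}^kQ^{1l}_{bc}-(k-\tfrac12)Q^{1,k+1}_{bc}\Big\}\Big].
$$
In particular, $\mathbf EH_{ab}=\sum_c\Theta_{ac}(\bar R_{bc}-\bar Q_{bc}/2)$. Subtract $\mathbf E\varphi\,\mathbf EH_{ab}$, apply (9), and invert $\Theta$. Since $Q^{11}=\bar R+O(\eta)$, we obtain for large $n$, with $\tilde Q=Q-\bar Q$,
$$
\mathbf E\Big[\varphi\Big\{\sum_{l=2}^k\tilde Q^{1l}_{bc}-(k-\tfrac12)\tilde Q^{1,k+1}_{bc}\Big\}\Big]=O(\eta).\tag{10}
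$$

We first show that $Q^{12}$ is nearly symmetric. Put $A^{ll'}=Q^{ll'}_{12}-Q^{ll'}_{21}=-A^{l'l}$. Taking $k=2$ and $\varphi=A^{12}$ in (10) gives
$$
\mathbf E(A^{12})^2=\tfrac32\mathbf E(A^{12}A^{13})+O(\eta).
$$
On the other hand,
$$
0\le\mathbf E(A^{12}+A^{23}+A^{31})^2=3\mathbf E(A^{12})^2-6\mathbf E(A^{12}A^{13}).
$$
Together these give $\mathbf E(A^{12})^2=O(\eta)$.

Next set
$$
I_0=\mathbf E(\tilde Q^{12}\cdot P^{12}),\qquad I_1=\mathbf E(\tilde Q^{13}\cdot P^{12}),\qquad I_*=\mathbf E(\tilde Q^{14}\cdot P^{23}).
$$
Apply (10) with $(k,\varphi)=(2,P^{12}_{bc})$ and $(3,P^{23}_{bc})$, and sum over $b,c$:
$$
I_0=\tfrac32I_1+O(\eta),\qquad \mathbf E(\tilde Q^{12}\cdot P^{23})+\mathbf E(\tilde Q^{13}\cdot P^{23})=\tfrac52I_*+O(\eta).
$$
Transposing both matrices shows that $\mathbf E(\tilde Q^{13}\cdot P^{23})=I_1$. Replacing $Q^{12}$ by its transpose $Q^{21}$ shows that $\mathbf E(\tilde Q^{12}\cdot P^{23})=I_1+O(\sqrt\eta)$. Hence $I_1=\frac23I_0$ and $I_*=\frac8{15}I_0$, up to errors $O(\sqrt\eta)$. Expanding a square now gives
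$$
0\le\mathbf E\Big\|\sum_b\big(\langle x_by_b^T\rangle-\langle x_b\rangle\langle y_b\rangle^T\big)\Big\|_F^2=I_0-2I_1+I_*=\tfrac15I_0+O(\sqrt\eta),
$$
which proves (8).

**Step 5: Decreasing $s$.** By (7), the point $(s-t,\Delta+t(R-K))$ lies in $\mathcal D$ for $0\le t\le s$, and $\Lambda$ becomes $\Lambda+tK$. Let $\partial_{lb}$ denote differentiation in coordinate $l$ of argument $b$, and put
$$
\Xi_{bc}=\sum_{l=1}^n(\partial_{lb}\partial_{lc}F+\partial_{lb}F\,\partial_{lc}F)(w(\omega^1)),\qquad |\Xi_{bc}|\le2Mn.
$$
Apply the interpolation formula to the array $\sqrt s(Gx_1,Gx_2)+h$, and to $\xi$ inside $\mathcal Z$. This gives
$$
\frac{df}{dt}\Big|_{0+}=\frac{\mathbf E\{(K-Q^{11})\cdot\Xi\}}{4n}+\frac{\mathbf E\{(Q^{12}-K)\cdot P^{12}\}}8+\frac{\mathbf E\{(R-K)\cdot\Xi\}}{4n}.
$$
The first and last terms sum to $O(\eta)$. By (8) and (7), the middle term is at least
$$
\tfrac18(\bar Q-K)\cdot\bar P-O(\sqrt\eta)\ge-\zeta M/4-O(\sqrt\eta).
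$$
So the derivative is at least $-A_1\sqrt\eta$, where $A_1$ depends only on $M$. The choice of $A_0$ affects only how large $n$ must be, and not $A_1$.

Take $A_0=A_1+1$. Then $\Phi$ has a positive derivative in this direction, contradicting maximality. This proves (5). Since $\eta$ was arbitrary, the theorem follows. ∎

## B Auxiliary results

Write $\mathrm{KL}$ for the Kullback–Leibler divergence between centred Gaussian laws, and let $T_0$ be as in Section A.2.

**Lemma B.1.** *Let $T$ be an extension of a change $S$.*

*(i) We have*
$$
\begin{aligned}
c(T)&=D_T(Z)+\tfrac12\sum_k\mathrm{KL}(T_k\|T_0)\\
&=\tfrac12\log\det\bar T^{ZU}+\tfrac12\log\det\bar T^{ZV}-\tfrac14\sum_k\big(\log\det T_k+\log T_k^Z\big).
\end{aligned}
$$

*(ii) $\mathcal C(S)\ge D_S(U,V)$.*

*(iii) If $e^{-\varepsilon}S_k\preceq S'_k\preceq e^\varepsilon S_k$ for $k=1,2$, then $|\mathcal C(S)-\mathcal C(S')|\le4\varepsilon$ and $|D_S(U,V)-D_{S'}(U,V)|\le2\varepsilon$.*

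*(iv) Put*
$$
t=\frac{S_{1,12}-S_{2,12}}{2(\bar S_{11}\bar S_{22})^{1/2}},\qquad d(S)=\frac{(S_{1,12}-S_{2,12})^2}{S_{1,11}S_{1,22}+S_{2,11}S_{2,22}}.
$$
*Then $\mathcal C(S)\ge-\frac12\log(1-t^2)$ and $\mathcal C(S)\ge-\frac12\log\{1-d(S)/2\}$.*

*Proof.* (i) For each subvector $A$, we have $D_T(A)=\frac12\sum_k\mathrm{KL}(T_k^A\|\bar T^A)$. The density of $T_0$ is the product of those of $\bar T^{ZU}$ and $\bar T^{ZV}$, divided by that of $\bar T^Z$. The conditional mutual information of $U,V$ given $Z$ under $T_k$ is $-\frac12\log(1-\varrho_k^2)$. These facts give the first identity. The second follows from
$$
1-\varrho_k^2=\frac{T_k^Z\det T_k}{\det T_k^{ZU}\det T_k^{ZV}}.
$$

(ii) Use (i), data processing, and the fact that $\bar S$ minimizes $\sum_k\mathrm{KL}(S_k\|\cdot)$.

(iii) Extend $S'$ using the same conditional laws of $Z$ given $(U,V)$ as in $T$. The extension satisfies $e^{-\varepsilon}T_k\preceq T'_k\preceq e^\varepsilon T_k$, so (i) gives $|c(T)-c(T')|\le4\varepsilon$. Take infima and exchange $S$ and $S'$. The bound for $D$ follows directly from its definition.

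(iv) Rescale so that $\bar T$ has unit diagonal, and let $a,b$ be its covariances of $Z$ with $U,V$. Note that $|t|<1$. Consider Mehler's kernel
$$
\mathcal M_t(u,v)=(1-t^2)^{-1/2}\exp\Big\{\frac{2tuv-t^2(u^2+v^2)}{2(1-t^2)}\Big\}=\sum_{l\ge0}t^lh_l(u)h_l(v),
$$
where the $h_l$ are the orthonormal Hermite polynomials. Under $T_0$, this expansion gives $\mathbb E_0\{\mathcal M_t(U,V)\mid Z\}=\mathcal M_{abt}(Z,Z)$. A Gaussian integral gives, for $|s|<1$,
$$
2\log\mathbb E_0\{\mathcal M_s(Z,Z)^{1/2}\}=\operatorname{artanh}s.
$$
Set $t_1=t$ and $t_2=-t$. Apply the inequality $\mathbb E_P\varphi\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^\varphi$, first conditionally on $Z$, and then to $Z$ with $\varphi=\frac12\log\mathcal M_{abt_k}(Z,Z)$. This yields
$$
\mathbb E_{T_k}\log\mathcal M_{t_k}(U,V)\le\mathrm{KL}(T_k\|T_0)+\mathrm{KL}(T_k^Z\|\bar T^Z)+\operatorname{artanh}(abt_k).
$$
Average over $k$. The last terms cancel, the left side becomes $-\frac12\log(1-t^2)$, and the right side becomes $c(T)$. This proves the first bound.

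For the second, write the diagonal entries of $S_k$ as $1\pm\beta_1$ and $1\pm\beta_2$, and the off-diagonal entry as $\rho\pm t$. With $q=1+\beta_1\beta_2>0$, we have $d(S)/2=t^2/q$. If $q\ge1$, the first bound suffices. If $q<1$, then by (ii),
$$
e^{-2\mathcal C(S)}\le\frac{(\det S_1\det S_2)^{1/2}}{\det\bar S}\le\frac{\det S_1+\det S_2}{2(1-\rho^2)}=\frac{q-t^2-\rho^2}{1-\rho^2}\le q-t^2\le1-\frac{t^2}q.\qquad∎
$$
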